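\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\DeclareMathOperator{\EX}{\mathbb{E}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\begin{document}
\title{Nonparametric regression with convexly regularized ReLU networks: exact smoothness thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast least squares over ordinary ReLU networks with a wide first hidden layer can converge under a convex penalty or constraint that is invariant under permutations and sign changes. Over $\beta$-smooth functions of $d$ variables and all input distributions, the best exponent is $\min\{\frac{2\beta}{2\beta+d},\frac{3d+3}{4d+3}\}$. Thus no such regularizer is minimax optimal for $\beta>3(d+1)/2$, at any depth and even if it is chosen after seeing the data. For one hidden layer and deterministic regularizers the threshold is $\beta=d+1$, and the lasso attains it. We also lower the entropy bound for $l_1$ balls of deep networks of arbitrary width from $\delta^{-2}$ to $\delta^{-2/3}$. Finally, a convex regularizer that is not symmetric in the biases is shown to be nearly minimax for all $\beta$ at once.

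\vskip.2cm\noindent{\bf Keywords}: convex penalties, lasso, metric entropy, neural networks, nonparametric regression
\end{abstract}

\section{Introduction}

A $\beta$-smooth function of $d$ variables can be estimated from $n$ noisy observations $(X_i,Y_i)$ with squared error of order $n^{-2\beta/(2\beta+d)}$, and this rate is optimal (\cite{St}, \cite{GKKW}). Neural network estimators usually minimize
\begin{equation}\label{erm}
R_n(\theta)+J(\theta),\qquad R_n(\theta):=\frac1n\sum_{i=1}^n(Y_i-g_\theta(X_i))^2,
\end{equation}
where $g_\theta$ is the network with parameters $\theta$ and $J$ is a regularizer. We allow $J$ to take the value $\infty$, so constraints are included. For ReLU networks, the known ways of reaching the optimal rate for every $\beta$ rely on sparsity constraints (\cite{SH}, \cite{Su}), nonconvex penalties (\cite{OK}), a width tuned to $\beta$ (\cite{KL}), or a prescribed pattern of connections (\cite{ZW}). In practice the network is wide and $J$ is convex.

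Beknazaryan and Sang \cite{BS} sought optimal rates with convex penalties. They obtained them for the $l_1$ and squared $l_2$ penalties by changing the network: each hidden weight is soft-thresholded before it is used. For ordinary networks they were stopped by the available entropy bound for $l_1$ balls, which is of order $\delta^{-2}$ and gives the rate $n^{-1/2}$ (\cite{TXL}; see \cite{BK}, \cite{GRS}, \cite{NN}, \cite{NTS} for related classes). For wide ordinary networks with one hidden layer, weight decay is nearly minimax when $\beta<(d+3)/2$ (Yang and Zhou \cite{YZ}; see also \cite{PN}). These results leave open whether another convex regularizer, or more depth, can handle all $\beta$.

We answer this for the convex regularizers that are invariant under permutations and sign changes. The class contains the entrywise $l_q$ norms and their powers, the elastic net, group and max norms, and spectral and nuclear norms. If the first hidden layer has at least $n^{1/3}$ neurons, none of them converges faster than $n^{-(3d+3)/(4d+3)}$ uniformly over input distributions, and this exponent is attained. The reason is that convexity and symmetry allow a neuron to be replaced, at no extra cost, by $m$ arbitrary neurons, each $m^{-2}$ times as strong. Hence a regularizer that admits a signal of unit size also admits a fit of the noise at about $n^{d/(4d+3)}$ points. Celentano and Montanari \cite{CM} proved a barrier for all convex penalties in high-dimensional linear regression, by a different mechanism. We know of no earlier one for networks.

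Some of our tools are borrowed. It is known that homogeneity turns an $l_1$ penalty on a shallow network into an $l_{1/2}$ penalty on its neurons (\cite{NTS}, \cite{PP}), and the exponents $2/3$ and $3/4$ below are those of $l_{1/2}$ balls in linear regression (\cite{RWY}). Our constructions use Petrushev's ridge decomposition \cite{Pe}, stratified sampling as in \cite{KB}, B-splines as in \cite{Su}, and the squaring networks of \cite{Ya} and \cite{LSYZ}.

\textit{Notation.} Logarithms are to base $2$. We put $\rho(t)=\max\{t,0\}$ and $\bar x=(x,1)$, and $e_i$ is the $i$th unit vector. The sum of the absolute entries of a matrix $A$ is $\|A\|_1$, and the \emph{norm of a row} is its $l_1$ norm. We write $H(\delta,\mathcal F)$ for the logarithm of the $\delta$-covering number of $\mathcal F$ in $L^\infty[0,1]^d$. Positive constants $c,C$ may change from line to line and never depend on $n$, the widths or $J$. Throughout, $n$ is sufficiently large.

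\section{Convexly regularized ReLU networks}

Fix a depth $L\ge1$ and widths $p_0=d,p_1,\dots,p_L,p_{L+1}=1$. The parameter $\theta=(A_0,\dots,A_L)$ consists of matrices $A_l=(W_l,b_l)$ with $W_l\in\mathbb R^{p_{l+1}\times p_l}$ and $b_l\in\mathbb R^{p_{l+1}}$. For $x\in[0,1]^d$ let
$$h_0=x,\qquad h_{l+1}=\rho(W_lh_l+b_l)\quad(l<L),\qquad f_\theta(x)=W_Lh_L+b_L.$$
For a fixed $F\ge1$, let $g_\theta$ be $f_\theta$ truncated to $[-F,F]$. We put $|\theta|_1=\sum_l\|A_l\|_1$. The rows of $A_0,\dots,A_{L-1}$ are called hidden rows, and $A_L$ is the output row.

\begin{definition}
A convex function $J$ of $\theta$, with values in $[0,\infty]$ and $J(0)=0$, is a \emph{symmetric convex regularizer} if it is unchanged when
\begin{itemize}
\item[(S1)] the neurons of a hidden layer are relabelled;
\item[(S2)] one row or one column of some $A_l$ changes sign;
\item[(S3)] the columns of $A_0$ are permuted. If $J$ does not depend on $b_0$, this is required only for the columns of $W_0$.
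\end{itemize}
A \emph{near-minimizer} is a parameter at which \eqref{erm} is within $1/n$ of its infimum.
\end{definition}

The condition $J(0)=0$ is only a normalization, since a convex function satisfying (S2) is smallest at $0$. The regularizer may depend on $n$ and on the architecture, may treat the layers differently, and may leave the biases unpenalized.

\section{Main results}

We observe $n$ independent copies of $(X,Y)$, where $Y=g_0(X)+\epsilon$ and $X$ has distribution $P$ on $[0,1]^d$. The noise is independent of $X$. It satisfies $\EX e^{t\epsilon}\le e^{\sigma^2t^2/2}$ for all $t$ in the upper bounds, and it is standard normal in the lower bounds. Let $\mathcal C^\beta_d(F)$ consist of the functions whose derivatives of order less than $\beta$ are bounded by $F$, and whose derivatives of the highest such order $j$ are $(\beta-j)$-H\"older with constant $F$. As in \cite{BS} and \cite{SH}, nothing is assumed about $P$, so the risk of an estimator is
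$$\mathcal R_n(\hat\theta,\beta):=\sup_P\ \sup_{g_0\in\mathcal C_d^\beta(F)}\EX\|g_{\hat\theta}-g_0\|_{2,P}^2.$$

\begin{theorem}\label{barrier}
Let $g_0$ vanish on $[0,1/2]^d$ and let $g_0(e_1)=\eta\in(0,1]$. There are $c=c(d,\eta)>0$ and input distributions $P_n$ such that the following holds with probability tending to one. For every depth, all widths with $p_1\ge n^{1/3}$, and every symmetric convex regularizer, every near-minimizer $\theta$ satisfies
$$\|g_\theta-g_0\|^2_{2,P_n}\ge c\,n^{-\frac{3d+3}{4d+3}}.$$
\end{theorem}

The function $g_0$ may be infinitely differentiable, or a single neuron. One event serves all architectures and regularizers, so these may be chosen with knowledge of the data, of $P_n$ and of $g_0$. In particular, no rule for selecting a tuning parameter avoids the bound.

\begin{theorem}\label{deep}
Let $\beta,\varepsilon>0$. Each statement below holds at some depth $L=L(\beta,d,\varepsilon)$.
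\begin{itemize}
\item[(a)] For every $p_1\ge d$ there are widths $p_2,\dots,p_L$ and a symmetric convex constraint whose minimizers satisfy
$$\mathcal R_n(\hat\theta,\beta)\le Cn^{-\min\{\frac{2\beta}{2\beta+d},\frac{3d+3}{4d+3}\}+\varepsilon}.$$
\item[(b)] For all widths $p_1,\dots,p_L\ge n$ there is a symmetric convex constraint whose minimizers satisfy
$$\mathcal R_n(\hat\theta,\beta)\le Cn^{-\min\{\frac{2\beta}{2\beta+d+7/3},\frac34\}+\varepsilon}.$$
\end{itemize}
\end{theorem}

By Theorem \ref{barrier} and the minimax lower bound of \cite{St}, the exponent in (a) is the best possible for networks with a wide first hidden layer. It is the minimax exponent exactly when $\beta\le3(d+1)/2$. Part (a) tunes the later widths. Part (b) shows that making all layers arbitrarily wide costs less than $1/d$ in the exponent.

With one hidden layer the threshold is lower, and the lasso is optimal among deterministic symmetric convex regularizers.

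\begin{theorem}\label{shallow}
Let $L=1$.
\begin{itemize}
\item[(a)] Let $0<\beta\le d+1$ and $p_1\ge n$. If $J(\theta)=\lambda|\theta|_1$ with $\lambda=n^{-\frac34(1+\frac1{2\beta+d})}\log^6n$, then the minimizers of \eqref{erm} satisfy
$$\mathcal R_n(\hat\theta,\beta)\le Cn^{-\frac{2\beta}{2\beta+d}}\log^7n.$$
\item[(b)] Let $\beta>0$ and $p_1\ge n^{1/3}$. For every symmetric convex regularizer not depending on the data, every measurable near-minimizer satisfies
$$\mathcal R_n(\hat\theta,\beta)\ge n^{-\frac{2d+2}{3d+2}}\log^{-4}n.$$
\end{itemize}
\end{theorem}

Theorem \ref{deep}(b) rests on an entropy bound. Let $\mathcal F(L,w)$ be the class of functions $f_\theta$ of depth $L$ and arbitrary widths in which every row has norm at most $1$ and $\|A_l\|_1\le w$ for every $l$.

\begin{theorem}\label{entropy}
For $L,w\ge1$ and $0<\delta\le1$,
$$H(\delta,\mathcal F(L,w))\le C(d)\,L^{5/3}(w^2/\delta)^{2/3}\log^3(2Lw/\delta).$$
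No exponent of $1/\delta$ smaller than $2/3$ is valid in all dimensions.
\end{theorem}

The $l_1$ ball of radius $r$ studied in \cite[Section 4.2]{BS} consists of networks without biases. By homogeneity it is contained in $(r/(L+1))^{L+1}\mathcal F(L,1)$, so the theorem applies to it.

The last result shows that symmetry cannot be dropped from the lower bounds. The regularizer in it violates (S2) and (S3) only through the biases, which it pulls towards $-1$.

\begin{theorem}\label{shift}
Let $L=\lceil\log^2n\rceil$ and $p_1,\dots,p_L\ge\sqrt n$. If all hidden rows have norm at most $1$ and the output row has norm at most $2^{\log^3n}$, put
$$J(\theta)=\frac{\log^7n}{n}\Big(\sum_{l<L}\sum_j(1+b_{l,j})\Big)^2.$$
Otherwise put $J(\theta)=\infty$. Then $J$ is convex, and for every $\beta>0$ the minimizers of \eqref{erm} satisfy $\mathcal R_n(\hat\theta,\beta)\le Cn^{-\frac{2\beta}{2\beta+d}}\log^9n$.
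\end{theorem}

Neither this architecture nor this regularizer depends on $\beta$.

\section{Proofs}

The proofs are arranged in six subsections:
\begin{itemize}
\item Subsection 4.1 represents polynomials and interpolates data by shallow networks;
\item Subsection 4.2 shows how to split neurons without increasing the regularizer;
\item Subsection 4.3 proves the lower bounds;
\item Subsections 4.4 and 4.5 give the entropy and approximation estimates;
\item Subsection 4.6 inserts them into an oracle inequality to prove the upper bounds.
\end{itemize}

\subsection{Ridge representations}

Let $\mathbb B$ be the centered ball of radius $2\sqrt d$. By Jackson's theorem, any $f\in C^\beta(\mathbb R^d)$ is within $Ck^{-\beta}\|f\|_{C^\beta}$ of a polynomial of degree at most $k$, uniformly on $\mathbb B$.

\begin{lemma}\label{ridge}
Let $Q$ be a polynomial of degree at most $k$, where $k\ge1$. There are $D\le Ck^{d-1}$ unit vectors $\omega_i$, integrable functions $\chi_i$ and an affine function $Q_0$ such that
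\begin{equation}\label{rep}
Q(x)=Q_0(x)+\sum_{i=1}^D\int_{-\sqrt d}^{\sqrt d}\rho(\omega_i\cdot x-t)\chi_i(t)\,dt,\qquad x\in[0,1]^d.
\end{equation}
The coefficients of $Q_0$ and the sum $\sum_i\|\chi_i\|_{L^1}$ are bounded by $Ck^{(d+3)/2}\|Q\|_{L^\infty(\mathbb B)}$.
\end{lemma}

\begin{proof}
Rescale $\mathbb B$ to the unit ball. The cube then lies in the ball of radius $1/2$. Let $U_j$ be the orthonormal polynomials for the weight $(1-t^2)^{(d-1)/2}$ on $[-1,1]$, and let $\|\cdot\|_*$ be the weighted $L^2$ norm. For $d\ge2$, the decomposition in \cite[Section 3]{Pe} states that
$$Q(x)=\sum_{j\le k}\nu_j\int_{S^{d-1}}a_j(\omega)U_j(\omega\cdot x)\,d\omega,\qquad a_j(\omega)=\int_{\mathbb B}Q(y)U_j(\omega\cdot y)\,dy,$$
with $0<\nu_j\le C(j+1)^{d-1}$. Multiplying by $Q$ and integrating gives $\|Q\|_{L^2(\mathbb B)}^2=\sum_j\nu_j\int a_j^2$. Hence $\psi_\omega=\sum_j\nu_ja_j(\omega)U_j$ satisfies $\int\|\psi_\omega\|_*^2\,d\omega\le Ck^{d-1}\|Q\|^2_{L^2(\mathbb B)}$.

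Both $\psi_\omega(\omega\cdot x)$ and $\|\psi_\omega\|_*^2$ are polynomials in $\omega$ of degree at most $2k$. On the sphere such polynomials form a space of dimension $O(k^{d-1})$. By Carath\'eodory's theorem they are integrated exactly by a rule with $D\le Ck^{d-1}$ nodes $\omega_i$ and positive weights. Absorbing the weights and using the Cauchy--Schwarz inequality, we get
$$Q(x)=\sum_{i\le D}\psi_i(\omega_i\cdot x),\qquad\sum_i\|\psi_i\|_*\le Ck^{(d-1)/2}\|Q\|_{L^2(\mathbb B)},$$
where the $\psi_i$ have degree at most $k$. For $d=1$ this is trivial. By Bernstein's inequality on interior intervals, the $L^2[-1/2,1/2]$ norms of $\psi_i,\psi_i',\psi_i''$ are at most $Ck^2\|\psi_i\|_*$. These norms also control $\psi_i(-1/2)$ and $\psi_i'(-1/2)$. Taylor's formula at $-1/2$ now gives \eqref{rep}.
\end{proof}

Define
$$\Psi_m:=\Big\{x\mapsto\sum_{j=1}^mc_j\rho(\omega_j\cdot\bar x):\ c_j\in[-1,1],\ \omega_j\in[-1,1]^{d+1}\Big\}.$$

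\begin{lemma}\label{interp}
Let $k\in\mathbb N$ and let $\Gamma\subset[0,1]^d$ consist of $M$ points at mutual distances at least $1/k$. Every function on $\Gamma$ bounded in absolute value by $cMk^{-(d+3)/2}$ is the restriction of a member of $\Psi_{3M}$.
\end{lemma}

\begin{proof}
Let $y\in[-1,1]^\Gamma$ and fix an integer $r>(d+3)/2$. Disjoint smooth bumps give an interpolant $f$ with $\|f\|_\infty\le1$ and $\|f\|_{C^r}\le Ck^r$. By Jackson's theorem, $f=\sum_{j\ge0}Q_j$ on $\mathbb B$, where $Q_j$ has degree at most $2^jk$ and $\|Q_j\|_{L^\infty(\mathbb B)}\le C2^{-jr}$. Apply Lemma \ref{ridge} to each term. With $B=Ck^{(d+3)/2}$, it follows that $y/B$ lies in the convex hull of the compact set
$$\{\pm\rho(\omega\cdot\bar x)|_\Gamma:\ \omega\in[-1,1]^{d+1}\}\subset\mathbb R^M.$$
So $y/B$ is a convex combination of $M+1$ members of this set. Splitting the coefficients into parts of size at most $1/M$ produces at most $2M+1$ terms. Hence $My/B$ is the restriction of a member of $\Psi_{3M}$.
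\end{proof}

\subsection{Splitting neurons}

In this subsection and the next, $J$ is a symmetric convex regularizer. Convexity and (S2) imply that
\begin{equation}\label{shrink}
\text{multiplying a row or column of $A_l$ by a number in $[-1,1]$ does not increase $J$.}
\end{equation}
Call $\theta$ \emph{reduced} if all its biases vanish and $W_0=he_1^\top$ with $h\in[0,\infty)^{p_1}$. For such $\theta$, let $\Phi$ be the map from the first hidden layer to the output. It is positively homogeneous, and $\Phi(z)$ depends on $z$ only through $W_1z$.

\begin{lemma}\label{split}
Let $\theta$ be reduced. Partition $\{1,\dots,p_1\}$ into blocks $B$ with $m\le|B|\le3m$, and put $\Sigma_B=\sum_{i\in B}h_i$. Let $\kappa>0$ and the index set $I$ satisfy $\kappa h_i\le\Sigma_B$ whenever $i\in I\cap B$. Put $\gamma=\Phi(\sum_{i\in I}h_ie_i)$. Then for every $\psi\in\Psi_m$ there is $\theta'$ with $J(\theta')\le J(\theta)$ and
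$$f_{\theta'}(x)=\frac{\kappa\gamma}{9(d+1)m^2}\,\psi(x)\qquad\text{whenever }\psi(x)\ge0.$$
\end{lemma}

\begin{proof}
We change $\theta$ in three steps, none of which increases $J$.

First, multiply column $i$ of $W_1$ by $\frac{\kappa h_i}{\Sigma_B}\cdot\frac{|B|^2}{9m^2}$ if $i\in I\cap B$ and $\Sigma_B>0$, and by $0$ otherwise. These factors lie in $[0,1]$.

Second, average the parameter over all relabellings that preserve each block. This is allowed by (S1) and convexity. All neurons of a block $B$ now have the same incoming weight $\Sigma_B/|B|$ and the same outgoing column. The product of the two is
$$\frac{\kappa}{9m^2}\sum_{i\in I\cap B}h_iW_1e_i,$$
where $W_1$ is the original matrix.

Third, write $\psi=\sum_{j\le m}c_j\rho(\omega_j\cdot\bar x)$ and put $c_j=0$, $\omega_j=0$ for $j>m$. Multiply the outgoing column of the $j$th neuron of each block $B$ by $c_j$, and replace its row in $A_0$ by $\Sigma_B\omega_j^\top/((d+1)|B|)$. The new $A_0$ is the average of $d+1$ matrices, each supported on one column. Each of these is obtained from the previous $A_0$ by \eqref{shrink} and a permutation of columns. If $J$ does not depend on $b_0$, the one supported on the bias column has the same cost as $A_0=0$. So by (S3) and convexity, $J$ does not increase.

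The next layer now receives $\frac{\kappa\psi(x)}{9(d+1)m^2}W_1\sum_{i\in I}h_ie_i$, and homogeneity gives the claim.
\end{proof}

\begin{lemma}\label{reduce}
If $f_\theta(e_1)-f_\theta(0)\ge\gamma_0>0$, there is a reduced $\theta'$ with $J(\theta')\le J(\theta)$ and $\Phi(h)\ge\gamma_0$.
\end{lemma}

\begin{proof}
On some piece of the segment $[0,e_1]$, all activation patterns are constant and the slope of $f_\theta$ is at least $\gamma_0$. Let $D_l$ be the diagonal $0$--$1$ matrices of these patterns. Put $z_0=e_1$ and $z_{l+1}=D_{l+1}W_lz_l$, so that $W_Lz_L\ge\gamma_0$. Let $S_l=\operatorname{diag}(\operatorname{sign}z_l)$, where $\operatorname{sign}0=0$. Set all biases to zero and take
$$W_l'=S_{l+1}W_lS_l\quad(l<L),\qquad W_L'=W_LS_L.$$
By \eqref{shrink}, $J$ does not increase. We have $W_0'=|z_1|e_1^\top$ and $W_l'|z_l|=|z_{l+1}|$, with absolute values taken coordinatewise. Hence $\Phi(|z_1|)=W_Lz_L$.
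\end{proof}

\subsection{Lower bounds}

Let $k=k(n)\to\infty$ be integers with $M:=k^d=o(n^{1/3})$. Put
$$\Gamma=\Big\{0,\frac1{2k},\dots,\frac{k-1}{2k}\Big\}^d,\qquad\mu=\frac M{100n},\qquad\tau=\frac14\sqrt{\frac Mn},\qquad m=3(M+1).$$
Let $P_n$ give mass $\mu$ to $e_1$ and spread the rest uniformly over $\Gamma$. A \emph{pattern} is a function from $\Gamma\cup\{e_1\}$ to $\{0,\tau\}$. Suppose that Lemma \ref{split} applies with this $m$ and with $\gamma>0$. By Lemma \ref{interp}, the networks it produces take arbitrary values in $[0,c\kappa\gamma k^{-(3d+3)/2}]$ on $\Gamma\cup\{e_1\}$. They therefore realize all patterns if
\begin{equation}\label{enough}
k^{4d+3}\le c_0\kappa^2\gamma^2n,
\end{equation}
where $c_0=c_0(d)>0$.

\begin{lemma}\label{overfit}
Let $g_0$ vanish on $\Gamma$, let $|g_0(e_1)|\le1$, and let $X\sim P_n$. There are events $E_n$, not depending on $J$ or the architecture, with $\mathbb P(E_n)\to1$, on which the following holds. If $\theta$ is a near-minimizer and every pattern is realized by some $\theta'$ with $J(\theta')\le J(\theta)+\mu$, then
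$$\|g_\theta-g_0\|_{2,P_n}^2>10^{-5}M/n.$$
\end{lemma}

\begin{proof}
For $x\in\Gamma$, let $n_x$ be the number of observations at $x$ and $S_x$ the sum of their responses. Let $E_n$ be the event that
$$\sum_{x\in\Gamma}S_x^2\le2n,\qquad\sum_{x\in\Gamma}\rho(S_x)\ge\tfrac14\sqrt{Mn},\qquad\frac1n\sum_{i:X_i=e_1}Y_i^2\le3\mu.$$
With probability tending to one, all $n_x$ lie in $[0.9n/M,1.1n/M]$. Given such inputs, the $S_x/\sqrt{n_x}$ are independent standard normal variables. Their positive parts have mean $(2\pi)^{-1/2}$, so the first two conditions follow from the law of large numbers. The last sum has mean at most $2\mu$ and variance $O(\mu/n)=o(\mu^2)$. Thus $\mathbb P(E_n)\to1$.

Write $G(\theta)=R_n(0)-R_n(\theta)$. Let $\theta'$ realize the pattern that equals $\tau$ exactly at the points $x\in\Gamma$ with $S_x>0$. On $E_n$,
$$G(\theta')\ge\frac{2\tau}n\sum_{x\in\Gamma}\rho(S_x)-\tau^2\ge\frac M{16n}.$$
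Since $\theta$ is a near-minimizer, $G(\theta)\ge G(\theta')-\mu-1/n\ge0.05M/n$.

Now put $\ell=\|g_\theta-g_0\|_{2,P_n}^2$. Then $\sum_{x\in\Gamma}g_\theta(x)^2\le2M\ell$, and
$$G(\theta)\le\frac2n\sum_{x\in\Gamma}S_xg_\theta(x)+3\mu\le4\sqrt{M\ell/n}+0.03M/n.$$
If $\ell\le10^{-5}M/n$, the right side is less than $0.05M/n$, a contradiction.
\end{proof}

\noindent\textit{\textbf{Proof of Theorem \ref{barrier}.}}
Take $k=\lfloor(c_0\eta^2n/4)^{1/(4d+3)}\rfloor$, so that $M/n\asymp n^{-(3d+3)/(4d+3)}$. Suppose that on $E_n$ some near-minimizer $\theta$ satisfies $\|g_\theta-g_0\|^2_{2,P_n}\le10^{-5}\eta^2M/n$. Then
$$(g_\theta(e_1)-\eta)^2\le10^{-3}\eta^2,\qquad g_\theta(0)^2\le2\cdot10^{-5}\eta^2M^2/n.$$
Truncation is monotone and $1$-Lipschitz, so $f_\theta(e_1)-f_\theta(0)\ge\eta/2$. Apply Lemma \ref{reduce}. Since $p_1\ge m$, the first hidden layer can be partitioned into blocks of sizes between $m$ and $3m$. Lemma \ref{split} then applies with $\kappa=1$, $I=\{1,\dots,p_1\}$ and $\gamma\ge\eta/2$. Condition \eqref{enough} holds, so every pattern is realized at cost at most $J(\theta)$. This contradicts Lemma \ref{overfit}.\qed

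\medskip
\noindent\textit{\textbf{Proof of Theorem \ref{shallow}(b).}}
A shallow network needs many neurons to fit a parabola, and this will allow a large $\kappa$ in Lemma \ref{split}. Put
$$r=n^{-\frac{2d+2}{3d+2}}\log^{-4}n,\qquad k=\lfloor n^{\frac1{3d+2}}\log^{-2/d}n\rfloor,\qquad\kappa=\lfloor n^{\frac{d+1}{6d+4}}\log^{-4}n\rfloor.$$
Then
\begin{equation}\label{orders}
r\kappa^4\to0,\qquad(r+\kappa/n)\log n=o(M/n),\qquad k^{4d+3}=o(\kappa^2n).
\end{equation}
Suppose that $\mathcal R_n(\hat\theta,\beta)\le r$.

\emph{Step 1: a parabola has a cheap and accurate fit.} Let $g_0(x)=x_1^2/2$ and $s=1/(4\kappa)$. Let $Q$ be uniform on the points $jse_1$, $0\le j\le4\kappa$. With $T=\lceil\log n\rceil$, put
$$Q_j=2^{j-T}Q+(1-2^{j-T})\delta_0,\qquad0\le j\le T.$$
We construct deterministic parameters $\theta_j$ with
$$\|g_{\theta_j}-g_0\|_{2,Q_j}^2\le3r,\qquad J(\theta_j)\le3jr',\qquad r':=6r+(4\kappa+2)/n.$$
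Since $2^{-T}\le r$, we may take $\theta_0=0$. Given $\theta_j$, run the estimator with input distribution $Q_{j+1}$. Let $\bar Y_x$ be the mean of the $n_x$ responses at an observed input $x$. Then
$$J(\hat\theta)-J(\theta_j)\le R_n(\theta_j)-R_n(\hat\theta)+\frac1n\le Z:=\frac1n+\sum_x\frac{n_x}n\big(\bar Y_x-g_{\theta_j}(x)\big)^2.$$
There are $4\kappa+1$ possible inputs and $Q_{j+1}\le2Q_j$, so $\EX Z\le r'$. By Markov's inequality, with probability at least $1/3$ both $Z\le3r'$ and $\|g_{\hat\theta}-g_0\|^2_{2,Q_{j+1}}\le3r$. Take such a realization as $\theta_{j+1}$. By \eqref{orders}, $\theta:=\theta_T$ satisfies
$$J(\theta)\le\mu,\qquad\|g_\theta-g_0\|_{2,Q}^2\le3r.$$

\emph{Step 2: the fit is spread over many neurons.} For neuron $i$, let $h_i$ be the absolute value of its weight on $x_1$ and $v_i$ the absolute value of its output weight. Relabel the neurons so that $h_1\ge h_2\ge\cdots$.

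Divide $[0,e_1]$ into $2\kappa$ closed cells of length $2s$. Each contains three support points of $Q$. The error $|g_\theta-g_0|$ exceeds $s^2/8$ at only $O(r\kappa^5)=o(\kappa)$ support points. The first $\kappa$ neurons have kinks in the interiors of at most $\kappa$ cells. So at least $\kappa/2$ cells have neither defect.

At the three points of such a cell, $|g_\theta|<1$ and hence $g_\theta=f_\theta$. The second difference of $f_\theta$ there is at least $s^2/2$. Neuron $i$ contributes at most $sv_ih_i$ to it, and contributes nothing unless its kink is interior to the cell. Summing over these cells gives
$$\sum_{i>\kappa}v_ih_i\ge\frac\kappa2\cdot\frac s2=\frac1{16}.$$

\emph{Step 3: splitting.} By \eqref{shrink}, the reduced parameter with $W_0=he_1^\top$ and $W_1=v^\top$ costs at most $\mu$. Form two partitions of $\{1,\dots,p_1\}$ into intervals, one by cutting after $2m,4m,\dots$ and the other by cutting after $m,3m,\dots$. Omit any cut followed by fewer than $m$ indices. All blocks then have sizes between $m$ and $3m$.

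For either partition, let $I$ consist of the indices preceded by at least $\kappa$ others in their own block. As $h$ is nonincreasing, $\kappa h_i\le\Sigma_B$ for $i\in I\cap B$. Since $\kappa\le m$, each $i>\kappa$ belongs to $I$ for at least one partition. So Lemma \ref{split} applies to one of them with $\gamma=\sum_{i\in I}v_ih_i\ge1/32$.

By \eqref{orders}, condition \eqref{enough} holds, and every pattern is realized at cost at most $\mu$. Lemma \ref{overfit}, applied to the regression function $0$, gives $\mathcal R_n(\hat\theta,\beta)\ge cM/n>r$. This is a contradiction.\qed

\subsection{Entropy bounds}

\begin{lemma}\label{param}
Fix an architecture with $N$ parameters. The networks with hidden rows of norm at most $1$ and output row of norm at most $\Lambda$, where $\Lambda\ge1$, have $\delta$-entropy at most $CN\log(2+\Lambda N/\delta)$ on any fixed bounded domain.
\end{lemma}

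\begin{proof}
All activations are bounded by a constant, and the output is a $\Lambda$-Lipschitz function of each hidden layer in the maximum norm. Round the parameters towards zero to multiples of $\xi$, one at a time. This preserves the constraints and changes the output by at most $C\Lambda N\xi$. Take $\xi=\delta/(C\Lambda N)$.
\end{proof}

From now on, $a:=2d/(3d+3)$.

\begin{lemma}\label{shent}
For $L=1$ and any width,
$$H(\delta,\{f_\theta:|\theta|_1\le s\})\le C\big(1+(s^2/\delta)^a\big)\log(2+s+1/\delta).$$
\end{lemma}

\begin{proof}
Write $f_\theta=b+\sum_jc_j\rho(\omega_j\cdot\bar x)$ with $\|\omega_j\|_1=1$ and $|c_1|\ge|c_2|\ge\cdots$. The inequality of arithmetic and geometric means gives $\sum_j|c_j|^{1/2}\le s$. Hence $\sum_{j>m}|c_j|\le s|c_m|^{1/2}\le s^2/m$.

By \cite[Theorem 3]{Si}, which builds on \cite{Mat}, a combination of normalized neurons with absolute coefficient sum $V$ is uniformly within $CVm^{-(d+3)/(2d)}$ of one with $m$ neurons and coefficient sum at most $CV$. Apply this to the terms with $j>m$. Then $f_\theta-b$ is within $Cs^2m^{-1/a}$ of a combination of $2m$ normalized neurons with coefficient sum at most $Cs^2$. Take $m=\lceil(2Cs^2/\delta)^a\rceil$ and discretize the $O(m)$ parameters.
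\end{proof}

\noindent\textit{\textbf{Proof of Theorem \ref{entropy}.}}
We encode the $N$ most influential weights and bound the effect of all others by a Rademacher average.

\emph{Step 1: influential weights.} Regard the biases as weights on edges leaving a constant vertex. For a hidden neuron $i$, let $u_i$ be the norm of its row. For the inputs and the constant vertex put $u_i=1$. For a neuron $j$, let $v_j$ be the sum, over all paths from $j$ to the output, of the products of the absolute weights. At the output put $v_j=1$.

In each layer $\sum_iu_i\le w+d+1$. Also $\sum_jv_j\le1$ in each layer, by backward induction from the row constraint. An edge $e$ from $i$ to $j$ with weight $A_e$ is given the influence $c_e=v_j|A_e|u_i$. The Cauchy--Schwarz inequality, applied layer by layer, gives
$$\sum_ec_e^{1/2}\le S:=(L+1)\sqrt{w(w+d+1)}.$$
Keep the $N$ edges of largest influence, or all edges if there are fewer. The others have total influence at most $S^2/N$.

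\emph{Step 2: skeletons.} On kept edges, let $\tilde A_e$ be $A_e$ rounded towards zero to a multiple of $N^{-2}$. On the others put $\tilde A_e=0$. Let $V$ consist of the output and the hidden neurons incident to kept edges. For $j\in V$, round $\sum_i|A_{ji}-\tilde A_{ji}|u_i$ up to a multiple $t_j\le1$ of $1/N$. Then
\begin{equation}\label{tail}
\sum_{j\in V}v_jt_j\le\frac{S^2+1+(L+1)}N\le\frac{CL^2w^2}N.
\end{equation}
Call the layered graph of kept edges, together with $\tilde A$ and $(t_j)$, a \emph{skeleton}. Since $|V|\le2N+1$, there are at most $e^\Delta$ skeletons up to relabelling, where $\Delta=CN\log(2NL)$. This count does not involve the widths.

Let $\mathcal B_l=\mathcal F(l,\infty)$, where depth $0$ means affine functions. Write $h_i$ for the value of vertex $i$. A nonzero hidden neuron in layer $l$ has $h_i/u_i\in\rho\circ\mathcal B_{l-1}$. So the preactivation of a neuron $j\in V$ in layer $l+1$ has the form
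\begin{equation}\label{cell}
\sum_i\tilde A_{ji}h_i+t_j\phi_j,\qquad\phi_j\in\mathcal B_l.
\end{equation}
For each skeleton, let $\mathcal C$ be the class of all outputs of the recursion \eqref{cell} as the $\phi_j$ vary freely. These classes cover $\mathcal F(L,w)$.

\emph{Step 3: Rademacher averages.} Fix points $x_1,\dots,x_M$ and independent uniform signs $\xi_q$. Put $\mathrm{Rad}(\mathcal G)=\EX\sup_{g\in\mathcal G}\sum_q\xi_qg(x_q)$. By \cite[Theorem 2]{GRS}, networks of depth at most $L$ with rows of norm at most $1$ satisfy $\mathrm{Rad}(\mathcal B_l)\le C(d)\sqrt{LM}$. Biases are covered by carrying a constant neuron through the layers.

The functional $\mathrm{Rad}$ is subadditive, absolutely homogeneous, and zero on singletons. By the contraction principle, it does not increase under coordinatewise $1$-Lipschitz maps. Induction through \eqref{cell}, together with $|\tilde A_e|\le|A_e|$ and \eqref{tail}, gives
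$$\mathrm{Rad}(\mathcal C)\le C\sqrt{LM}\sum_{j\in V}v_jt_j\le CL^{5/2}w^2\sqrt M/N.$$

\emph{Step 4: shattering.} Suppose that $\mathcal F(L,w)$ $\delta$-shatters the points. That is, there are levels $r_q$ such that for every sign vector some $f$ in the class has $\xi_q(f(x_q)-r_q)\ge\delta$ for all $q$. Let $\chi$ be truncation to $[-\delta,\delta]$, and put
$$Z_{\mathcal C}=\sup_{f\in\mathcal C}\sum_q\xi_q\chi(f(x_q)-r_q).$$
Then $\max_{\mathcal C}Z_{\mathcal C}=\delta M$. By contraction, $\EX Z_{\mathcal C}\le\mathrm{Rad}(\mathcal C)$. By the bounded differences inequality, $Z_{\mathcal C}-\EX Z_{\mathcal C}$ is sub-Gaussian with variance proxy $M\delta^2$. Therefore
$$\delta M\le CL^{5/2}w^2\sqrt M/N+\delta\sqrt{2M\Delta}.$$
With $N=\lceil(L^5w^4/\delta^2)^{1/3}\rceil$ this yields $M\le CN\log(2NL)$.

By \cite[Theorem 12.8]{AB}, a class bounded by $1$ that $(\delta/4)$-shatters at most $M$ points has $\delta$-entropy at most $C(M+1)\log^2(2M'/\delta)$ in the maximum norm on any $M'$ points. Our functions are bounded by $1$ and are $1$-Lipschitz. So it suffices to cover them on a grid of $M'\le(C/\delta)^d$ points, and the upper bound follows.

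For the last assertion, let $\psi\in\Psi_m$. The positive part of $\psi/((d+1)m^2)$ belongs to $\mathcal F(L,1)$ for $L\ge2$, and the function itself does for $L=1$. By Lemma \ref{interp}, $\mathcal F(L,1)$ shatters $k^d$ points at scale $ck^{-(3d+3)/2}$. Its entropy is thus at least $c\delta^{-a}$ for small $\delta$, and $a\to2/3$ as $d\to\infty$.\qed

\subsection{Approximation}

In this subsection $g_0\in\mathcal C_d^\beta(F)$, $K\ge2$ is a power of two, and $k$ runs over $1,2,4,\dots,K$.

\begin{lemma}\label{shapp}
If $\beta\le d+1$, there is a network with one hidden layer of width at most $CK^d\log K$ such that
$$\|f_\theta-g_0\|_\infty\le CK^{-\beta}\log^{3/2}K,\qquad|\theta|_1\le CK^{\frac{3d+3}4-\frac\beta2}\log K.$$
\end{lemma}

\begin{proof}
Extend $g_0$ to $\mathbb R^d$ with comparable H\"older norm. By Jackson's theorem it is within $CK^{-\beta}$ of $\sum_kQ_k$, where $Q_k$ has degree at most $k$ and $\|Q_k\|_{L^\infty(\mathbb B)}\le Ck^{-\beta}$. Fix $k$, represent $Q_k$ by \eqref{rep}, and put
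$$D=Ck^{d-1},\qquad B=Ck^{\frac{d+3}2-\beta},\qquad m=k^d(K/k)^{\beta/2}.$$
Here $D$ bounds the number of directions and $B$ bounds the total mass.

For each direction $\omega_i$, treat the positive and negative parts of $\chi_i(t)dt$ separately. Cut $[-\sqrt d,\sqrt d]$ into intervals of length at most $D/m$ and mass at most $B/m$. Altogether $Cm$ intervals suffice. Every distribution on an interval is a mixture of distributions with at most two atoms and the same mean, as in Skorokhod's embedding. So we may replace the measure on each interval, independently, by an unbiased random measure with at most two atoms and the same mass and mean.

The error caused by one interval at a point $x$ is centered and bounded by $BD/m^2$. It vanishes unless $\omega_i\cdot x$ is interior to that interval, because otherwise the integrand is affine in $t$ there. So at most $2D$ intervals contribute at $x$. The total error is $CB$-Lipschitz in $x$. Hoeffding's inequality and a union bound over a grid of mesh $m^{-2}$ give a realization with uniform error at most
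$$CBD^{3/2}m^{-2}\sqrt{\log K}\le CK^{-\beta}\sqrt{\log K}.$$

Including the affine part, this realization has at most $Cm$ neurons, with bounded inner parameters and with coefficients satisfying $\sum_j|c_j|\le CB$. Put a factor $|c_j|^{1/2}$ into each of the two layers. The $l_1$ norm of the parameters is then at most
$$C\sum_j|c_j|^{1/2}\le C\sqrt{mB}\le Ck^{\frac34(d+1-\beta)}K^{\beta/4}\le CK^{\frac{3d+3}4-\frac\beta2}.$$
Also $m\le K^d$, since $\beta\le d+1\le2d$. Summing over $k$ proves the lemma.
\end{proof}

The next lemma is proved in the Appendix.

\begin{lemma}\label{poly}
For every polynomial $\Pi$ on a unit cube and every $\ell\in\mathbb N$, there are $L$ and $C$ with the following property. For each integer $s\ge2$, some network of depth $L$, widths at most $Cs$ and row norms at most $C$ approximates $\Pi$ uniformly within $Cs^{-2\ell}$.
\end{lemma}

\begin{lemma}\label{deepapp}
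Let $0<\varepsilon<1$ and $w=CK^\varepsilon$. There are two networks of depth $L(\beta,d,\varepsilon)$ that approximate $g_0$ uniformly within $CK^{-\beta}$. Both have hidden rows of norm at most $1$ and hidden widths bounded by $(CK,w,CK^d,w,\dots,w)$. Moreover:
\begin{itemize}
\item[(a)] the first has output row of norm at most $CK^\varepsilon\max\{1,K^{(d+5)/2-\beta}\}$;
\item[(b)] the second has output row of norm at most $CK^\varepsilon\max\{1,K^{(3d+7)/2-\beta}\}$, and $\|A_l\|_1\le w$ for $l<L$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix an integer $r>\beta+1$. Let $\varphi$ be the cardinal B-spline of order $r$. It is supported on $[0,r]$, is symmetric about $r/2$, and is a linear combination of $\rho(t-j)^{r-1}$, $0\le j\le r$. By the multilevel spline expansion \cite{DP}, $g_0$ is within $CK^{-\beta}$ of
$$\sum_kCk^{-\beta}\sum_{\nu\in\{1-r,\dots,k-1\}^d}y_{k,\nu}\prod_{i=1}^d\varphi(kx_i-\nu_i),\qquad|y_{k,\nu}|\le1.$$
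Split each inner sum according to the residue of $\nu$ modulo $r+1$. This gives $O(\log K)$ parts. Fix one of them.

In coordinate $i$, the intervals $[\nu_i,\nu_i+r]/k$ of the chosen residue class are separated by gaps of length $1/k$. Let $q_i:[0,1]\to[0,1]$ equal $(\nu_i+2r)/(k+4r)$ on these intervals and interpolate linearly across the gaps. Let $T_i(x_i)$ be $k$ times the distance from $x_i$ to the union of the gaps. Then $\varphi(T_i)$ equals $\varphi(kx_i-\nu_i)$ on the corresponding interval and vanishes on the gaps.

By Lemma \ref{interp}, some combination $\psi$ of $Ck^d$ normalized neurons, with coefficient sum at most $Ck^{(d+3)/2}$, takes the value $y_{k,\nu}$ at the point with coordinates $(\nu_i+2r)/(k+4r)$. Write $q=(q_1(x_1),\dots,q_d(x_d))$ and put
$$z_0=\tfrac12\big[\rho(\psi(q)+1)-\rho(\psi(q)-1)\big],\qquad z_{ij}=\rho(T_i-j)/r\quad(0\le j\le r).$$
These variables lie in $[0,1]$. The chosen part equals $(2z_0-1)\prod_i\varphi(T_i)$, which is a fixed polynomial $\Pi(z)$.

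Up to additive constants, $q_i$ and $T_i$ are combinations of $\rho(x_i-j/(2k))$, $0\le j<2k$, with coefficient sums at most $Ck$ and $Ck^2$. Let $\zeta=1$ in case (a) and $\zeta=1/k$ in case (b), and put $G=\zeta^{-d-1}k^{(d+5)/2}$. Five layers with row norms at most $C$ compute in turn:
\begin{enumerate}
\item the $O(k)$ values $\zeta\rho(x_i-j/(2k))$;
\item the $O(1)$ values $\zeta k^{-1}q_i$ and $\zeta k^{-2}z_{ij}$;
\item the $O(k^d)$ neurons of $\psi(q)$ multiplied by $\zeta^{d+1}k^{-1}$, and copies of $\zeta k^{-2}z_{ij}$;
\item the values $\rho(\psi(q)\pm1)/G$ and $z_{ij}/G$;
\item the vector $z/G$.
\end{enumerate}
The rows in layer 1 have norm $O(\zeta)$, and those for $\psi$ in layer 3 have norm $O(\zeta^d)$. So in case (b) all five matrices satisfy $\|A_l\|_1\le C$.

Append the network of Lemma \ref{poly} with $s=\lceil K^{\varepsilon/2}\rceil$ and $\ell\ge\beta/\varepsilon$, dividing its biases by $G$. By homogeneity, $G$ times its output is within $CK^{-\beta}$ of $\Pi(z)$. Place all parts side by side and add their outputs with weights $CGk^{-\beta}$. The total error is $O(K^{-\beta})$, and the output row has the asserted norm.

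Finally, let $C_0\ge1$ bound the hidden row norms. For $l<L$, divide $W_l$ by $C_0$ and $b_l$ by $C_0^{l+1}$, and multiply $W_L$ by $C_0^L$. This preserves the function and makes all hidden row norms at most $1$.
\end{proof}

\subsection{Oracle inequality and upper bounds}

We use the following consequence of \cite[Lemma 4.3]{BS}. It is derived in the Appendix.

\begin{lemma}\label{oracle}
Let $\|g_0\|_\infty\le F$, let $J\ge0$ have compact sublevel sets, and let $t_n\ge\log^6n/n$. Suppose that for all $t\ge t_n$ and $n^{-2}\le u\le\min\{\sqrt t,F\}$,
\begin{equation}\label{E}
H(u,\{g_\theta:J(\theta)\le t\})\le C\,\frac{nt}{\log^6n}\cdot\frac{\sqrt t}u\,\log^2(n+t).
\end{equation}
Then the minimizers of \eqref{erm} satisfy, for every $P$,
$$\EX\|g_{\hat\theta}-g_0\|_{2,P}^2\le2\inf_\theta\big[\|g_\theta-g_0\|_{2,P}^2+J(\theta)\big]+Ct_n.$$
\end{lemma}

Truncation increases neither the entropy nor the distance to $g_0$, so we may work with $f_\theta$.

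\medskip
\noindent\textit{\textbf{Proof of Theorem \ref{shallow}(a).}}
Take $K\asymp n^{1/(2\beta+d)}$, $t_n=K^{-2\beta}\log^6n$ and $s_n=K^{(3d+3)/4-\beta/2}$. Then $\lambda\asymp t_n/s_n$, so $J(\theta)\le t$ implies $|\theta|_1\le s:=Cs_nt/t_n$. We have $(s_n^2K^\beta)^a=K^d$ and $3a/2<1$. Hence, for $t\ge t_n$ and $u\le\sqrt t$,
$$\Big(\frac{s^2}u\Big)^a\le C\Big(\frac{s_n^2}{\sqrt{t_n}}\Big)^a\Big(\frac t{t_n}\Big)^{3a/2}\frac{\sqrt t}u\le CK^d\,\frac t{t_n}\cdot\frac{\sqrt t}u\le C\frac{nt}{\log^6n}\cdot\frac{\sqrt t}u.$$
So Lemma \ref{shent} gives \eqref{E}. The network of Lemma \ref{shapp} has at most $n$ neurons, squared error at most $Ct_n$, and penalty at most $Ct_n\log n$. Lemma \ref{oracle} completes the proof.\qed

\medskip
\noindent\textit{\textbf{Proof of Theorem \ref{deep}.}}
A H\"older ball is contained in a multiple of any ball of lower smoothness. We may therefore assume $\beta\le3(d+1)/2$ in (a) and $\beta\le(3d+7)/2$ in (b). We may also assume $\varepsilon<1$.

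(a) Take $K\asymp n^{1/(2\beta+d)}$ and $\Lambda=CK^{\varepsilon+3(d+1)/2-\beta}$. Put two hidden layers, of widths $p_1$ and $d$, in front of the architecture of Lemma \ref{deepapp}. Require that $\|A_0\|_1,\|A_1\|_1\le d$, that all later hidden rows have norm at most $1$, and that the output row has norm at most $\Lambda$. This constraint is symmetric and convex. The two new layers can copy the input, and $(d+5)/2\le3(d+1)/2$. So the class contains the approximant of Lemma \ref{deepapp}(a).

Each function in the class has the form $\Phi\circ\rho\circ\phi$. The $d$ coordinates of $\phi$ are shallow networks with $l_1$ norm at most $2d$. The map $\Phi$ is $\Lambda$-Lipschitz and has at most $CK^{d+2\varepsilon}$ parameters. By Lemmas \ref{param} and \ref{shent}, the $u$-entropy for $u\ge n^{-2}$ is at most
$$C\big(K^{d+2\varepsilon}+(\Lambda/u)^a\big)\log n\le CK^{d+2\varepsilon}\big(1+(K^{-\beta}/u)^a\big)\log n.$$
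Thus \eqref{E} holds with $t_n=K^{-2\beta+3\varepsilon}$.

(b) Take $K\asymp n^{1/(2\beta+d+7/3)}$, $w=CK^\varepsilon$ and $\Lambda=CK^{\varepsilon+(3d+7)/2-\beta}$. Require that the hidden rows have norm at most $1$, that $\|A_l\|_1\le w$ for $l<L$, and that $\|A_L\|_1\le\Lambda$. This constraint is symmetric and convex. The class contains the approximant of Lemma \ref{deepapp}(b) and lies in $\Lambda\mathcal F(L,w)$. By Theorem \ref{entropy}, its $u$-entropy for $u\ge n^{-2}$ is at most
$$CK^{d+7/3+2\varepsilon}(K^{-\beta}/u)^{2/3}\log^3n.$$
Again \eqref{E} holds with $t_n=K^{-2\beta+3\varepsilon}$.

In both cases Lemma \ref{oracle} bounds the risk by $Ct_n$. Replacing $\varepsilon$ by $\varepsilon/3$ finishes the proof.\qed

\medskip
\noindent\textit{\textbf{Proof of Theorem \ref{shift}.}}
The regularizer is the square of an affine function on a compact convex set, so it is convex. On this set all hidden activations lie in $[0,1]$ and all terms $1+b_{l,j}$ are nonnegative. A neuron with bias at most $-1/2$ has incoming weights of norm at most $1/2$, so it vanishes identically. Hence $J(\theta)\le t$ leaves at most $N=2\sqrt{nt/\log^7n}$ nonzero neurons.

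Let $t\ge t_n:=\log^7n/n$. These neurons can be distributed over the layers in at most $(L+1)^N$ ways, and each resulting architecture has at most $CN^2$ parameters. By Lemma \ref{param}, the entropy in \eqref{E} is at most $CN^2(\log^3n+\log(n+t))$. So \eqref{E} holds.

By \cite[Theorem 1]{KK}, for every large integer $K$ there is a ReLU network of depth $O(\log K)$, width $O(K^d)$ and parameters bounded by a constant that approximates $g_0$ uniformly within $CK^{-2\beta}$. Take $K=\lceil n^{1/(4\beta+2d)}\rceil$. The width is then at most $\sqrt n$ and all row norms are at most $n$.

Divide each $W_l$ by $n$ and each $b_l$ by $n^{l+1}$. All rows now have norm at most $1$, and the output has been divided by $2^{O(\log^2n)}$. Carry its positive and negative parts to depth $L$, and restore the scale in the output row. Give all unused neurons zero weights and bias $-1$. Each used neuron contributes at most $2$ to the sum defining $J$, and the others contribute nothing. Thus $J\le CK^{2d}\log^9n/n$, and Lemma \ref{oracle} gives the result.\qed

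\begin{remark}
Three questions are not settled here. The lower bounds use finitely supported input distributions depending on $n$, so they do not determine the best rate for one fixed distribution such as the uniform one. When all layers of a deep network are wide, Theorems \ref{barrier} and \ref{deep}(b) determine the best exponent only to within $1/d$. Finally, the results concern global minimizers and near-minimizers, and do not say how to compute them.
\end{remark}

\section{Appendix}

\noindent\textit{Proof of Lemma \ref{poly}.}
Let $\Delta(x)=x(1-x)$ on $[0,1]$, and let $I$ be its piecewise linear interpolant at the points $j/s$. Let $Z$ be the piecewise linear function taking the values $0,1,0,1,\dots$ at these points. Then $\Delta=I+s^{-2}\Delta\circ Z$, and so
$$\Big\|\Delta-\sum_{i<\ell}s^{-2i}I\circ Z^{\circ i}\Big\|_\infty\le s^{-2\ell}.$$
The functions $I$ and $s^{-2}Z$ are combinations of $\rho(x-j/s)$, $0\le j<s$, with absolute coefficient sums at most $3$ and $2$.

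Put $y_i=s^{-2i}Z^{\circ i}(x)$. By homogeneity, $s^{-2i}I(Z^{\circ i}(x))$ and $y_{i+1}$ are combinations of the neurons $\rho(y_i-s^{-2i}j/s)$ with these same coefficients. One more neuron per layer stores the nonnegative partial sum. So $\Delta$, and hence $x^2$, is approximated with width $O(s)$ and bounded row norms.

Products follow from $xy=2\big(\frac{x+y}2\big)^2-\frac{x^2+y^2}2$. Each approximate product can be truncated to $[0,1]$ by $t\mapsto\rho(t)-\rho(t-1)$ without increasing its error. A fixed polynomial requires a bounded number of products, so all bounds change only by constant factors.\qed

\medskip
\noindent\textit{Proof of Lemma \ref{oracle}.}
We may assume $\sigma\ge1$. Write $H_t(u)$ for the left side of \eqref{E}, and put $T_n=\max\{(32\sigma^2\log n)^{1/2},F\}$. We apply \cite[Lemma 4.3]{BS}, which is based on \cite{OK} and \cite[Theorem 19.3]{GKKW}, to the penalty $g\mapsto\min\{J(\theta):g_\theta=g\}$. That lemma gives the asserted inequality provided that, for a constant $C_0=C_0(\sigma,F)$, we have $t_n\ge C_0\log^2n/n$ and
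$$\int_{\delta/(2^{11}T_n^2)}^{\sqrt\delta}H_t^{1/2}\Big(\frac u{4T_n}\Big)du\le\frac{\delta\sqrt n}{C_0\log n}\qquad\text{for all }t\ge t_n\text{ and }\delta\ge t/8.$$
The first condition is clear. For the second, monotonicity in $t$ allows us to take $t=8\delta$. The argument $u/(4T_n)$ then lies between $n^{-2}$ and $\sqrt t$, and $H_t$ vanishes beyond $F$. By \eqref{E}, the integral is at most
$$CT_n\frac{\sqrt n\,t^{3/4}\log(n+t)}{\log^3n}\min\{t^{1/4},F^{1/2}\}\le\frac{C\delta\sqrt n}{\log^{3/2}n}.$$
The last step uses the first term of the minimum when $t\le n$ and the second when $t>n$. For large $n$ the required bound follows.\qed

\end{document}
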